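\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[most]{tcolorbox}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Prob}[1]{\mathbf{Pr}\left[#1\right]}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\whp}{\textit{whp}}
\newcommand{\spara}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{Joint Alignment with $\pm1$ Errors:\\ The Query Complexity to Within $o(n)$, Round by Round}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of $n$ labels in $\Z_k$ from an oracle that reports pairwise differences and is off by $\pm1$ with probability $q\le 1/2$. Mitzenmacher and Tsourakakis solve this problem with $n^{1+o(1)}$ queries, and the best known bounds are of order $n\log n$. For every $k\ge4$ and every fixed number $r$ of adaptive rounds, we determine the optimal number of queries up to an additive $o(n)$, and we attain it in time linear in the number of queries. For $r\ge2$ the leading term is $n\ln^{(r)}n/(2\ln\frac{2}{2-q})$, where $\ln^{(r)}$ is the $r$-fold logarithm, and the linear term oscillates with $n$. A linear budget suffices if and only if $r\ge\log^*n-O(1)$. For $r=1$ we find the best success probability over all query graphs of a given size, up to $o(1)$. The results for $r\ge 2$ extend to every symmetric noise law whose support is not invariant under a nonzero shift.
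\end{abstract}

\section{Introduction}
\label{sec:intro}

In joint alignment one has to place $n$ objects in a common frame while comparing only two of them at a time. Registration of images and shapes is a typical application \cite{CC,CSG}. Formally, each item $v$ of a set $V$ of size $n$ has an unknown label $g(v)\in\Z_k$, and we observe noisy differences of labels. Adding a constant to all labels changes no difference, so an algorithm \emph{succeeds} if it outputs $g$ up to such an offset.

\spara{Model.} We use the oracle of Mitzenmacher and Tsourakakis \cite{MT}. Fix $0<q\le\frac12$. Each unordered pair may be queried once, and the query $(u,v)$ returns
\begin{equation}\label{eq:model}
y_{uv}=g(u)-g(v)+\eta_{uv}\bmod k,\qquad
\eta_{uv}=\begin{cases}0&\text{with probability }1-q,\\ +1&\text{with probability }q/2,\\ -1&\text{with probability }q/2,\end{cases}
\end{equation}
independently for different pairs. The algorithm knows the noise law. An \emph{$r$-round} algorithm submits $r$ batches of queries, each of which may depend on the answers to the earlier ones. Thus one round means non-adaptive. Query bounds hold on every run, and \whp{} means with probability $1-o(1)$.

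The main theorem of \cite{MT} is that, for constant $k$, one round of $n^{1+o(1)}$ queries suffices \whp. That paper asks for the smallest possible number of queries and proposes the study of adaptive algorithms. We treat the two questions together.

\begin{tcolorbox}
\begin{problem}\label{prob}
How many queries does an $r$-round algorithm need in order to recover $g$ under Equation~\eqref{eq:model}?
\end{problem}
\end{tcolorbox}

Let $\ell_0=n$ and $\ell_{j+1}=\max\{1,\ln\ell_j\}$, and let $\log^*n$ be the first $j$ with $\ell_j=1$. Put
\[
\alpha=1-q/2,\qquad \beta=\sqrt{2q(1-q)},\qquad \rho_2=\ln(1/\beta),\qquad \rho_r=\ln(1/\alpha)\ \text{ for } r\ge3 .
\]
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $k\ge4$ and $r\ge2$, both possibly depending on $n$, and define
\[
\phi_r=\min_{d\in\{0,1,2,\dots\}}\Big\{\frac d2+\frac{\alpha^d\,\ell_{r-1}}{\rho_r}\Big\}.
\]
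There is a constant $K$, depending only on $q$, such that the following hold.
\begin{enumerate}
\item[(i)] A deterministic $r$-round algorithm with at most $n\phi_r+Kn/\sqrt{\ell_r}$ queries succeeds \whp{} for every $g$. Its running time is linear in the number of queries.
\item[(ii)] Every $r$-round algorithm with at most $n\phi_r-Kn/\sqrt{\ell_r}$ queries, randomized or not, succeeds with probability $o(1)$ when $g$ is uniformly random.
\end{enumerate}
\end{theorem}

Whenever $\ell_r\to\infty$, and in particular for each fixed $r$, this answers Problem~\ref{prob} up to $o(n)$. Write $\rho=\ln(1/\alpha)$. For large $\ell_r$, the substitution $z=d-\ell_r/\rho$ gives
\[
\phi_r=\frac{\ell_r}{2\rho}+\psi_r\Big(\frac{\ell_r}{\rho}\Big),\qquad
\psi_r(y)=\min_{z\in\Z-y}\Big\{\frac z2+\frac{\alpha^z}{\rho_r}\Big\},
\]
and $\psi_r$ is a non-constant function of period one. So two rounds already reduce the cost to order $n\log\log n$, each further round applies one more logarithm, and the coefficient of $n$ does not converge. Moreover, $O(n)$ queries suffice if and only if $r\ge\log^*n-O(1)$.

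With one round, the linear term depends on the required success probability, and we determine this dependence. Define $f$ on $[1,\infty)$ by
\[
f(t)=\frac{2}{2-3q}\sqrt{\frac{2}{\pi t}}\;\beta^{t+1}\qquad\text{for odd integers } t,
\]
and by linear interpolation between consecutive odd integers. This function is decreasing and convex, and $\ln f$ is Lipschitz.

\begin{theorem}\label{thm:one}
Let $k\ge4$ and $m\ge n$. For uniformly random $g$, the largest success probability of a one-round algorithm with at most $m$ queries is
\[
\exp\big(-nf(2m/n)\big)+o(1).
\]
A deterministic algorithm with running time $O(m)$ attains it for every $g$.
\end{theorem}

Hence a fixed success probability $\sigma\in(0,1)$ costs $\frac n2f^{-1}(\ln(1/\sigma)/n)+o(n)$ non-adaptive queries, which is $n(\ln n-\frac12\ln\ln n)/\ln\frac1{2q(1-q)}+O(n)$. At $q=\frac12$, for example, one round takes about $n\log_2n$ queries and two rounds take about $1.74\,n\ln\ln n$.

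We prove Theorem~\ref{thm:main} for a wider class of oracles. Let the noise have a law $P$ on $\Z_k$ with $P(x)=P(-x)$, and with support $S$ of size at least two. Call $S$ \emph{rigid} if $S+a\ne S$ for every $a\ne0$. For a shift $a$ put
\[
T_a=S\cap(S+a),\qquad \beta_a=\sum_x\sqrt{P(x)P(x-a)},\qquad \alpha=\max_{a\ne0}P(T_a),\qquad \rho=\ln(1/\alpha).
\]
Let $\cT$ be the family of distinct sets $T_a$, $a\neq0$, with $P(T_a)=\alpha$. For $T\in\cT$ let $\beta_T=\max\{\beta_a:T_a=T\}$, and set
\[
w_2(T)=\frac1{\ln(1/\beta_T)},\qquad w_r(T)=\frac1\rho\ \text{ for } r\ge3,\qquad \kappa_r=\sum_{T\in\cT}w_r(T).
\]

\begin{theorem}\label{thm:general}
If $S$ is rigid, then statements (i) and (ii) of Theorem~\ref{thm:main} hold for all $r\ge2$ with
\[
\phi_r=\tfrac12\min_{d\in\{0,1,2,\dots\}}\big\{d+\kappa_r\alpha^d\ell_{r-1}\big\}.
\]
The constant $K$ depends only on the list of nonzero probabilities of $P$.
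\end{theorem}

Under Equation~\eqref{eq:model} with $k\ge4$, the support $\{-1,0,1\}$ is rigid. We have $T_1=\{0,1\}$ and $T_{-1}=\{-1,0\}$, both of probability $1-q/2$, and $\beta_{\pm1}=\beta$. Every other nonzero shift has $T_a\subseteq\{-1,1\}$, so $P(T_a)\le q<\alpha$ and $\beta_a\le q<\beta$. Thus $\kappa_r=2/\rho_r$, and Theorem~\ref{thm:main} is a special case of Theorem~\ref{thm:general}.

Rigidity cannot be dropped. Without it, $\Omega(n\log n)$ queries are needed in any number of rounds (Section~\ref{sec:lower}). This applies to $k\in\{2,3\}$, where Equation~\eqref{eq:model} coincides with the uniform-error model of \cite{CC,LMT}. Our theorems do not cover these two values.

\spara{Related work.} Chen and Cand\`es \cite{CC} recover the labels from $O(n\log n)$ random queries under a broad class of symmetric noise laws, and prove a converse for random query graphs. Chen, Suh and Goldsmith \cite{CSG} give information-theoretic conditions for general channels and fixed graphs. For homogeneous graphs these conditions match up to a constant factor and again require order $n\log n$ measurements. Larsen, Mitzenmacher and Tsourakakis \cite{LMT} consider errors that are uniform over the wrong answers. They give a simple non-adaptive algorithm of optimal order, and ask whether adaptivity can help. For $k=2$, sharp thresholds on random graphs appear in \cite{ABBS,HWX}. In all of these works the queries are fixed in advance. Theorem~\ref{thm:main} goes below their order $n\log n$, and Theorem~\ref{thm:one} locates the non-adaptive optimum, over all graphs, to within $o(n)$.

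Adaptive sampling has been studied for stochastic block models \cite{YP,BMOT}. Trade-offs between rounds and queries involving $\log^*n$ are known for noisy OR \cite{GS} and for finding the most biased coins \cite{AAAK}. The schedule we use after the second round, in which ever fewer undecided items receive ever more queries, is familiar from that literature. Multistage tests for a single pair of hypotheses are studied in \cite{Bar}.

\section{Theoretical Preliminaries}
\label{sec:prelim}

Throughout, $L=\ln n$, $s=|S|$ and $p=\min_{x\in S}P(x)$. The letter $c$ denotes positive constants that may change from line to line. All constants depend only on the nonzero probabilities of $P$, and $n$ is large. Arithmetic in $\Z_k$ has unit cost. Rigidity gives $p\le\alpha\le1-p$. If $a\ne0$ and $T_a\ne\emptyset$, then $p\le\beta_a\le\alpha$, the upper bound by Cauchy--Schwarz.

We need three probabilistic tools.

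\begin{theorem}[Hoeffding \cite{Hoe}]
If $Y$ is a sum of independent variables lying in intervals of lengths $b_i$, then $\Prob{Y-\E Y\ge t}$ and $\Prob{Y-\E Y\le-t}$ are at most $\exp(-2t^2/\sum_ib_i^2)$ for $t>0$.
\end{theorem}

Functions of independent inputs form a \emph{read-2 family} \cite{GLSS} if each input is used by at most two of them. The next bound is a case of the variance drop inequality \cite{MB}.

\begin{lemma}\label{lem:read}
If $(Y_v)$ is a read-2 family with values in $[0,b]$, then $\mathrm{Var}(\sum_vY_v)\le2b\sum_v\E Y_v$.
\end{lemma}
\begin{proof}
Reveal the inputs one at a time. Each martingale increment of the sum consists of the increments of at most two $Y_v$, so its square is at most twice the sum of their squares. Hence $\mathrm{Var}(\sum_vY_v)\le2\sum_v\mathrm{Var}(Y_v)$, and $\mathrm{Var}(Y_v)\le b\,\E Y_v$.
\end{proof}

\begin{theorem}[Arratia, Goldstein and Gordon {\cite[Theorem 1]{AGG}}]\label{thm:agg}
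Let $(B_v)$ be events indexed by the vertices of a graph, each independent of the family of events at its non-neighbors. Put $\mu=\sum_v\Prob{B_v}$ and
\[
b=\sum_v\Prob{B_v}^2+\sum_v\sum_{u\sim v}\big(\Prob{B_u}\Prob{B_v}+\Prob{B_u\cap B_v}\big).
\]
Then the probability that no $B_v$ occurs differs from $e^{-\mu}$ by at most $b\min\{1,1/\mu\}$.
\end{theorem}

\spara{Samples of one label.} A \emph{sample} of $v$ is a value $g(v)+\eta$ with $\eta\sim P$. Since $P$ is symmetric, a query between $v$ and an item of known label yields a sample of $v$. Given $t$ independent samples, the \emph{noise set} is $O=\{\eta_1,\dots,\eta_t\}$, and the likelihood ratio of $g(v)+a$ to $g(v)$ is
\[
M_a=\prod_{i\le t}\frac{P(\eta_i-a)}{P(\eta_i)}.
\]
A label $b$ is a \emph{candidate} if every sample lies in $b+S$. The true label is always a candidate. The label $g(v)+a$ is one exactly when $O\subseteq T_a$, and then $M_a\ge p^t$. The item is \emph{resolved} if it has a single candidate, which the algorithm can check. For a set $\cC$ of at least two labels, let $\beta(\cC)=\max\{\beta_{b-b'}:b\ne b'\in\cC\}$.

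\begin{lemma}\label{lem:samples}
Suppose that $v$ receives $t\ge0$ independent samples.
\begin{enumerate}
\item[(a)] It is unresolved with probability at most $s^2\alpha^t$. It is resolved if the samples take $s$ distinct values.
\item[(b)] For a fixed set $\cC\ni g(v)$, the probability that $g(v)$ is not the unique most likely label in $\cC$ is at most $s^2\beta(\cC)^t$.
\item[(c)] If $O=T\in\cT$, then the set $\cC$ of candidates satisfies $\beta(\cC)=\beta_T$.
\item[(d)] If $a\neq 0$ and $T_a\ne\emptyset$, then $\E\min\{1,M_a\}\ge\beta_a^{t+1}(t+2)^{-s}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The probability bounds in (a) and (b) are trivial for $t=0$. Otherwise only the at most $s^2$ shifts in $S-S$ matter. For these, $\Prob{O\subseteq T_a}\le\alpha^t$ and $\Prob{M_a\ge1}\le\E\sqrt{M_a}=\beta_a^t$. If $O=S$, rigidity excludes every $a\ne0$.

For (c), the maximality of $P(T)$ shows that the wrong candidates are the labels $g(v)+a$ with $T_a=T$. Let $a\ne a'$ be two such shifts. Since $S=-S$, both reflections $x\mapsto a-x$ and $x\mapsto a'-x$ preserve $T$. So does their composition, the shift by $a'-a$. Hence $T\subseteq T_{a'-a}$, and maximality gives $T_{a'-a}=T$. As $\beta_a=\beta_{-a}$, the claim follows.

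For (d), the left side is non-increasing in $t$, because $\min\{1,\cdot\}$ is concave and increasing and each factor of $M_a$ has mean at most one. Let $t$ be even. Let $W_t$ be a sum of $t$ independent copies of $\ln(P(x-a)/P(x))$, where $x$ has law $\sqrt{P(x)P(x-a)}/\beta_a$. Then $\Prob{M_a=1}=\beta_a^t\,\Prob{W_t=0}$. The reflection $x\mapsto a-x$ shows that the steps are symmetric. Since $W_{t/2}$ takes at most $(t/2+1)^s$ values,
\[
\Prob{W_t=0}=\sum_z\Prob{W_{t/2}=z}^2\ge(t/2+1)^{-s}.
\]
For odd $t$, use the bound for $t+1$.
\end{proof}

Let $\err(t)$ be the error probability of the maximum likelihood label from $t$ samples, with ties broken uniformly.

\begin{lemma}\label{lem:err}
Under Equation~\eqref{eq:model}, as $t\to\infty$ and uniformly in $k\ge4$, we have $\err(t)\ge(1-o(1))f(t)$. For odd $t$, the true label fails to be the unique most likely one with probability $(1+o(1))f(t)$.
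\end{lemma}
\begin{proof}
The noise set $\{-1,0,1\}$ resolves the item, and $\{-1,1\}$ has probability at most $q^t=o(f(t))$. Suppose that the noise consists of $j$ ones and $t-j$ zeros. The true label is the unique winner if $j<t/2$, ties with $g(v)+1$ alone if $j=t/2$, and loses if $j>t/2$. The same holds with the signs reversed. With $\theta=q/(2(1-q))<1$, we obtain
\[
\err(t)=2\beta^t\sum_{j\ge t/2}2^{-t}\binom tj\theta^{\,j-t/2}+O(q^t),
\]
where the term $j=t/2$, if present, is halved. For bounded $j-t/2$ we have $2^{-t}\binom tj\sim\sqrt{2/(\pi t)}$, and the central coefficient dominates the others. Summing the geometric series gives
\[
\err(t)\sim\frac{2}{2-3q}\sqrt{\frac2{\pi t}}\,\beta^t\cdot\begin{cases}\beta&t\text{ odd},\\ \alpha&t\text{ even}.\end{cases}
\]
For odd $t$ this is $f(t)$, and ties contribute only $O(q^t)$. For even $t$, $f(t)$ is asymptotic to the same expression with $(1+\beta^2)/2$ in place of $\alpha$. Finally, $2\alpha-1-\beta^2=(1-2q)(1-q)\ge0$.
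\end{proof}

\spara{A reduction.} If $\ell_r>1$, then $\alpha^d\ell_{r-1}=e^{\ell_r-\rho d}$. Comparison with $d=\lceil\ell_r/\rho\rceil$ shows that a minimizer $d_*$ in the definition of $\phi_r$ satisfies
\begin{equation}\label{eq:dstar}
d_*=\ell_r/\rho+O(1),\qquad \alpha^{d_*}\ell_{r-1}=O(1),\qquad 2\phi_r=\ell_r/\rho+O(1).
\end{equation}
It suffices to prove Theorem~\ref{thm:general} when $\ell_r\ge K_0$, for a large constant $K_0$. Indeed, if $\ell_r<K_0$, then $\phi_r=O(1)$ and (ii) is vacuous for large $K$. Statement (i) then follows by using the largest $r'$ with $\ell_{r'}\ge K_0$, for which $2\le r'<r$ and $\ell_{r'}\le e^{K_0}$. So we assume $\ell_r\ge K_0$ whenever $r\ge2$. Then $\ell_{j-1}=e^{\ell_j}\ge2\ell_j$ for all $j\le r$, and in particular $r\le L$.

\section{Proposed Method}
\label{sec:method}

\spara{Proof strategy.} The algorithm and its analysis have four steps.
\begin{enumerate}
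\item We learn the labels of a few \emph{anchors}. A query to an anchor then buys one sample.
\item We show that a query between two unknown items can buy two samples, one for each endpoint. With $d/2+O(d^{-1/2})$ queries per item, almost every item gets $d$ samples.
\item After one such round, about $|\cT|\alpha^dn$ items are unresolved, and we know which. Only these take part in the second round, where they again share queries.
\item The few items left after two rounds are resolved with anchors.
\end{enumerate}

\spara{Key differences with prior work.} Step 1 is the seed-set idea of \cite{LMT}. In \cite{MT} and \cite{LMT} every item is then labeled by a vote, which may be wrong. For $r\ge2$ we instead eliminate impossible labels, so that an item knows when it is finished. The main difficulty is Step 2. To reach accuracy $o(n)$, we may neither lose the factor two nor spend a constant number of extra queries per item. We pass labels along a graph without short cycles and leave out the receiving edge, as in Gallager's decoding of low-density codes \cite{Gal}.

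\spara{Anchors.} Fix disjoint sets $A$ and $B$ of $\lceil L^2\rceil$ items each. We call the remaining items \emph{ordinary}. Fix $u_0\in A$ and choose the offset so that $g(u_0)=0$.

\begin{lemma}\label{lem:anchors}
The answers on $B\times A$ determine all labels in $A\cup B$ \whp.
\end{lemma}
\begin{proof}
For $u\in A\setminus\{u_0\}$, the values $y_{wu_0}-y_{wu}$ with $w\in B$ are independent copies of $g(u)+\eta-\eta'$. For $a\ne0$, rigidity gives
\[
\Prob{\eta-\eta'=0}-\Prob{\eta-\eta'=a}=\tfrac12\sum_x\big(P(x)-P(x-a)\big)^2\ge p^2/2 .
\]
By Hoeffding's inequality, their plurality is $g(u)$ except with probability $s^2e^{-p^4|B|/8}$. Each item of $B$ then has $|A|$ samples, and Lemma~\ref{lem:samples}(a) applies. A union bound finishes the proof.
\end{proof}

These $O(L^4)$ queries are made in the first round. From now on we analyze the run in which the true labels of $A\cup B$ are supplied. The real run coincides with it \whp. Each ordinary item will make $O(L)$ queries to anchors in total, so an unused anchor is always available.

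\spara{Sharing queries.} Given $d\ge2$, choose a prime $\nu\in[d,2d]$. The bipartite graph $\Gamma_d$ has left vertices $(i,x)$ and right vertices $(j,y)$, where $1\le i,j\le d$ and $x,y\in\Z_\nu$. They are adjacent if $x+y=ij \pmod\nu$. This is part of the usual point--line incidence graph. We call the first coordinate the \emph{class} of a vertex. Each vertex has exactly one neighbor in each class on the other side. A common neighbor $(j,y)$ of $(i,x)\ne(i',x')$ satisfies $x-x'=(i-i')j$, which has at most one solution $j$. So $\Gamma_d$ is $d$-regular, has no $4$-cycle, and has at most $4d^2$ vertices.

\begin{algorithm}[ht]
\caption{\label{alg:share}Share$(W,d)$. All queries are made in one round.}
\begin{algorithmic}[1]
\STATE Split $W$ into as many copies of $\Gamma_d$ as possible, called \emph{blocks}, and query their edges.
\STATE Give each leftover item $d$ samples from anchors. It forms a block of its own, on the left side.
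\STATE In each copy of $\Gamma_d$, give every vertex of class at most $\lceil\sqrt d\rceil$ a further $s$ samples from anchors. If these are distinct, call the vertex a \emph{source}. Its label is now known.
\FOR{each ordered pair $(v,w)$ of adjacent vertices}
\STATE Collect the samples of $w$ given by its edges to sources other than $v$.
\STATE If they take $s$ distinct values, deduce $g(w)$, and \emph{deliver} to $v$ the sample given by the edge $vw$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:share}
Let $2\le d=O(L)$, and let $W$ be a set of ordinary items within which no pair has been queried. Algorithm~\ref{alg:share} makes $|W|\big(d/2+O(d^{-1/2})\big)+O(d^3)$ queries. Let $D_v\le d$ be the number of samples delivered to $v$, with $D_v=d$ for leftover items. Put $\epsilon_d=s(1-p^{s+1})^{\sqrt d-1}$. Conditionally on earlier rounds:
\begin{enumerate}
\item[(a)] given $D_v$, the delivered samples of $v$ are independent and have noise law $P$;
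\item[(b)] $\Prob{D_v<d}\le d\epsilon_d$, and $\E z^{D_v}\le(z+\epsilon_d)^d$ for $0\le z\le1$;
\item[(c)] the outcomes in different blocks are independent.
\end{enumerate}
\end{lemma}
\begin{proof}
The query count and (c) are immediate, as are all claims for leftover items. By Lemma~\ref{lem:samples}(a), every label deduced by the algorithm is correct.

Fix $v$ and a neighbor $w$. At least $\sqrt d-1$ neighbors $x\ne v$ of $w$ query anchors. Each is a source with probability at least $p^s$, independently of the others and of the noise on the edge $wx$. So a given value of $S$ is missing from the noise of the samples in line 5 with probability at most $(1-p^{s+1})^{\sqrt d-1}$. Delivery along $vw$ therefore fails with probability at most $\epsilon_d$.

This event depends only on the edges $wx$ with $x\ne v$ and on the anchor queries of those $x$. None of these queries involves $v$. As there is no $4$-cycle, different neighbors $w$ use disjoint sets of queries. Hence the $d$ delivery events are independent of one another and of the noise on the edges at $v$. This proves (a) and (b).
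\end{proof}

We will use (b) mostly in the form
\begin{equation}\label{eq:mgf}
\E z^{D_v}\le z^d(1+\epsilon_d/p)^d=z^d\big(1+O(e^{-c\sqrt d})\big)\qquad(p\le z\le1).
\end{equation}
By keeping counts of the at most $s$ sample values at each $w$, the loop takes constant time per edge.

\spara{An algorithm for $r\ge2$ rounds.} The pseudocode is given as Algorithm~\ref{alg:main}. The first round queries no pair of ordinary items on the same side, and the second round queries only such pairs, apart from anchor queries. So no pair is repeated.

\begin{algorithm}[ht]
\caption{\label{alg:main}Joint alignment in $r\ge2$ rounds}
\begin{algorithmic}[1]
\STATE \textbf{Round 1.} Query $B\times A$, and run Share on the ordinary items with $d=d_*$. Label the items resolved by their delivered samples. Let $\cC_v$ be the candidate set of each unresolved item $v$.
\STATE Set $t_v=\lceil(\ell_1+\ell_2)/\ln(1/\beta(\cC_v))\rceil$ if $r=2$, and $t_v=\lceil\ell_{r-1}/\rho\rceil$ if $r\ge3$.
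\STATE \textbf{Round 2.} Group the unresolved items by $t_v$ and by their side in round 1. Run Share on each group, with $d=t_v$.
\IF{$r=2$}
\STATE Give each such $v$ the most likely label in $\cC_v$ according to its new samples.
\ELSE
\STATE Label the items resolved by their new samples.
\STATE \textbf{Round $j=3,\dots,r$.} Give each unlabeled item $\lceil2\ell_{r-j+1}/\rho\rceil$ samples from anchors, and label it if they resolve it.
\ENDIF
\STATE Stop with failure whenever the query budget would be exceeded.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:general}(i)]
Every count of items below is, given the earlier rounds, a sum of independent contributions from blocks of size $O(L^2)$. By Hoeffding's inequality, \whp{} none of these $O(r)$ counts exceeds its conditional mean by more than $n^{2/3}$. These deviations, the queries on $B\times A$ and the leftover items together cost $n^{2/3+o(1)}$ queries, which we ignore.

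Write $d=d_*$. Round 1 costs $nd/2+O(n/\sqrt{\ell_r})$. By Lemma~\ref{lem:share}(a) and \eqref{eq:mgf}, an item has a given noise set $T\in\cT$ with probability at most
\[
\E\alpha^{D_v}\le\alpha^d\big(1+O(e^{-c\sqrt d})\big).
\]
Any other noise set $O$ that leaves the item unresolved has $P(O)\le\alpha'$, where $\alpha'$ is the largest probability below $\alpha$ of a subset of $S$. These sets have total probability at most $2^s(\alpha'+\epsilon_d)^d=O(\alpha^de^{-cd})$, because $K_0$ is large.

We claim that the later rounds cost
\[
\tfrac12w_r(T)\ell_{r-1}+O(\ell_r)
\]
per item with noise set $T\in\cT$, and $O(\ell_{r-1})$ per other unresolved item. Given this claim, \eqref{eq:dstar} bounds the total number of queries by
\[
\frac{nd}2+\frac n2\kappa_r\alpha^d\ell_{r-1}+O\Big(\frac n{\sqrt{\ell_r}}\Big)=n\phi_r+O\Big(\frac n{\sqrt{\ell_r}}\Big).
\]

\emph{The case $r=2$.} Each $\beta(\cC_v)$ equals $\beta_a$ for some nonzero $a\in S-S$. So it lies in $[p,\alpha]$, and there are $O(1)$ groups. Item $v$ costs $t_v/2+O(1)$, and Lemma~\ref{lem:samples}(c) gives the claim. By Lemma~\ref{lem:samples}(b) and \eqref{eq:mgf}, its label is wrong with probability $O(\beta(\cC_v)^{t_v})=O(1/(nL))$. A union bound shows that all labels are correct \whp.

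\emph{The case $r\ge3$.} Let $R$ items take part in round 2. Each costs $\ell_{r-1}/(2\rho)+O(1)$ in that round. By Lemma~\ref{lem:samples}(a) and \eqref{eq:mgf}, each stays unresolved with probability $O(e^{-\ell_{r-1}})=O(1/\ell_{r-2})$. So round 3 costs $O(R)$. An item in round $j\ge3$ stays unresolved with probability at most $s^2/\ell_{r-j}^2$. So round $j+1$ costs $O(R/\ell_{r-j})$ for $3\le j<r$. These costs form a geometrically decreasing series with sum $O(R)$, which proves the claim. After round $r$, each item is unresolved with probability at most $s^2/n^2$. Resolved items have correct labels, so the algorithm succeeds \whp.

In both cases an item uses $O(\ell_1+\dots+\ell_r)=O(L)$ anchors. An item with at least one sample has at most $s$ candidates, so the running time is linear in the number of queries.
\end{proof}

\spara{An algorithm for one round.} Put $x=2m/n$. The optimal success probability and $\exp(-nf(x))$ are both monotone in $m$. It is therefore enough to prove Theorem~\ref{thm:one} when $nf(x)$ lies between two positive constants. We assume this here and in Section~\ref{sec:lower}. Then $x=\Theta(L)$.

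\begin{proof}[Proof of the achievability part of Theorem~\ref{thm:one}]
Let $x'=x-L^{-1/4}$, and let $d$ be the odd integer with $d\le x'<d+2$. Split the ordinary items into two sets, to be given degrees $d$ and $d+2$, so that the average degree is $x'+O(1/n)$. Query $B\times A$ and run Share on both sets. This takes $nx'/2+O(n/\sqrt L)\le m$ queries. Each item outputs a most likely label given its delivered samples.

Consider an item of degree $t\in\{d,d+2\}$. On the event $D_v=t$, its error probability is at most $(1+o(1))f(t)$ by Lemma~\ref{lem:err}. By Lemmas~\ref{lem:samples}(b) and~\ref{lem:share}, the event $D_v<t$ contributes at most
\[
s^2\,\E\big[\beta^{D_v};D_v<t\big]\le s^2\big((\beta+\epsilon_t)^t-\beta^t(1-t\epsilon_t)\big)=O(t\epsilon_t\beta^t)=o(f(t)).
\]
Since $f$ is linear on $[d,d+2]$, the error probabilities sum to at most $(1+o(1))nf(x')=nf(x)+o(1)$. A block fails with probability at most the sum over its items, which is $O(L^2/n)$. The blocks are independent, so all of them succeed with probability at least $\exp(-nf(x))-o(1)$.
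\end{proof}

\section{Lower Bounds}
\label{sec:lower}

Let $g$ be uniformly random. By fixing its coins, we may assume that the algorithm is deterministic. As in \cite{ABBS,CSG,LMT}, we compare $g$ with the labelings that differ from it at one item. The new ingredient is a potential function that follows all these comparisons through the rounds and loses only $o(n)$ queries.

Let $\Lambda_{v,a}$ be the likelihood ratio of the transcript under $g+a\mathbf e_v$ and under $g$, where $\mathbf e_v$ is the indicator of $v$. It is a product with one factor $P(\eta-a)/P(\eta)$ for each query at $v$. Here $\eta$ is the noise of the query, negated if $v$ is its second item. At the end of the run, put
\[
X=\sum_v\min\Big\{1,\max_{a\ne0}\Lambda_{v,a}\Big\}.
\]
Write $\hat g\equiv g$ if the output $\hat g$ equals $g$ up to an offset. Changing measure from $g$ to $g+a\mathbf e_v$, which is also uniform, gives
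\[
\E\big[\Lambda_{v,a};\ \hat g\equiv g\big]\le\Prob{\hat g\equiv g-a\mathbf e_v}.
\]
For $n\ge3$ the events on the right are disjoint for different pairs $(v,a)$ with $a\neq0$. Therefore
\begin{equation}\label{eq:key}
\E\big[X;\ \hat g\equiv g\big]\le1 .
\end{equation}

This inequality does not use rigidity, and it shows why rigidity is needed. Suppose that $S+a=S$ for some $a\ne0$. An item with $d_v$ queries then has $\Lambda_{v,a}\ge p^{d_v}$, so $X\ge np^{2m/n}$ by convexity. Constant success probability forces $m=\Omega(n\log n)$, whatever the number of rounds.

\spara{Reduction to one item.} Let $N=n/L^2$. For a vector $\Lambda=(\Lambda_a)_{a\ne0}$ of nonnegative numbers, define
\[
U_0(\Lambda)=N\min\Big\{1,\max_a\Lambda_a\Big\},\qquad
U_j(\Lambda)=\min\Big\{n^{1/4},\ \inf_{u\in\{0,1,\dots\}}\big(u+\E\,U_{j-1}(\Lambda M^{(u)})\big)\Big\}.
\]
Here $M^{(u)}=(M_a)_{a\neq0}$ is the vector of likelihood ratios of $u$ fresh samples, and the product is taken coordinatewise. So $U_j$ is the cost of learning one label in $j$ more stages, with a penalty for the doubt that remains. The cap $n^{1/4}$ serves only to bound variances. Let $\mathbf 1$ be the all-ones vector.

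\begin{lemma}\label{lem:sum}
Let $2\le r\le L$. An $r$-round algorithm with at most $m\le\frac n2U_r(\mathbf 1)-2n/L$ queries succeeds with probability $o(1)$.
\end{lemma}
\begin{proof}
Let $\cF_j$ be generated by $g$ and the first $j$ rounds. Let $m_j$ be the number of queries in these rounds, and $\Lambda_v^{(j)}$ the vector of likelihood ratios of $v$ after them. Put
\[
\Psi_j=2m_j+\sum_vU_{r-j}\big(\Lambda_v^{(j)}\big),\qquad\text{so that}\quad\Psi_0=nU_r(\mathbf 1).
\]
Given $\cF_{j-1}$, the query graph of round $j$ is fixed and its noise values are independent. An item of degree $u$ in this graph has its vector multiplied by a copy of $M^{(u)}$. The degrees sum to $2(m_j-m_{j-1})$, so the definition of $U_{r-j+1}$ gives
\[
\E[\Psi_j\mid\cF_{j-1}]\ge\Psi_{j-1}.
\]
Each query has two endpoints, so the terms indexed by $v$ form a read-2 family given $\cF_{j-1}$. For $j\le r-1$ they lie in $[0,n^{1/4}]$. By Lemma~\ref{lem:read}, $\mathrm{Var}(\Psi_j\mid\cF_{j-1})\le2n^{3/2}$. Hence $\Psi_{r-1}-\Psi_0$ is at least a sum of martingale differences with total variance at most $2rn^{3/2}$. By Chebyshev's inequality, $\Psi_{r-1}\ge\Psi_0-n/L$ \whp.

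Let $\mu=\E[X\mid\cF_{r-1}]$. Then $\Psi_{r-1}\le\E[\Psi_r\mid\cF_{r-1}]\le2m+N\mu$. So \whp{} $N\mu\ge3n/L$, that is, $\mu\ge3L$. Lemma~\ref{lem:read} also gives $\mathrm{Var}(X\mid\cF_{r-1})\le2\mu$, and so $X\ge L$ \whp. But by \eqref{eq:key}, the probability that the algorithm succeeds and $X\ge L$ is at most $1/L$.
\end{proof}

\begin{lemma}\label{lem:single}
If $r\ge2$ and $\ell_r\ge K_0$, then $U_r(\mathbf 1)\ge2\phi_r-O(e^{-c\ell_r})$.
\end{lemma}
\begin{proof}
All lower bounds claimed below are $O(L)$, so the cap $n^{1/4}$ does not affect them. Fix a shift $a$ with $T_a\in\cT$, and consider vectors with $\Lambda_a\ge p^t$, for any integer $t\ge0$.

\emph{The last stage.} Let $b=\ln(1/\beta_a)$, so $\rho\le b\le\ln(1/p)$. By Lemma~\ref{lem:samples}(d) and the inequality $\min\{1,xy\}\ge\min\{1,x\}\min\{1,y\}$,
\[
\E\,U_0(\Lambda M^{(u)})\ge Np^t\beta_a^{u+1}(u+2)^{-s}.
\]
If $bu\le L-t\ln(1/p)-(s+5)\ell_2$, the right side is at least $pL^{s+3}(L/\rho+2)^{-s}\ge L^2$. Otherwise $u$ itself exceeds this threshold divided by $b$. So, for a constant $K_1$,
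\begin{equation}\label{eq:U1}
U_1(\Lambda)\ge\ell_1/b-K_1(t+\ell_2).
\end{equation}

\emph{The middle stages.} Let $c_1=1/(2\ln(1/p))$. We show by induction that $U_j(\Lambda)\ge c_1\ell_j-K_1t$ for $1\le j\le r-1$. The case $j=1$ follows from \eqref{eq:U1}. Let $j\ge2$. With probability $\alpha^u$, all $u$ new noise values lie in $T_a$, and then the new $a$-coordinate is at least $p^{t+u}$. Since $U_{j-1}\ge0$,
\begin{align*}
u+\E\,U_{j-1}(\Lambda M^{(u)})&\ge u+e^{-\rho u}\big(c_1\ell_{j-1}-K_1(t+u)\big)\\
&\ge\frac{1+\ln(\rho c_1\ell_{j-1})}\rho-K_1t-\frac{K_1}\rho .
\end{align*}
The second line uses $u+ze^{-\rho u}\ge(1+\ln(\rho z))/\rho$ and $ue^{-\rho u}\le1/\rho$. Thus
\begin{equation}\label{eq:Uj}
U_j(\Lambda)\ge\ell_j/\rho-K_1t-K_2\qquad(2\le j\le r-1),
\end{equation}
where the constant $K_2$ does not depend on $j$ or $K_0$. Since $c_1\le1/(2\rho)$, taking $K_0\ge2\rho K_2$ closes the induction.

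\emph{The first stage.} We bound $d+\E\,U_{r-1}(M^{(d)})$ from below for every $d$. We may assume $d<2\phi_r$, so $d=O(\ell_r)$. For $T\in\cT$, choose $a$ with $T_a=T$ and $\beta_a=\beta_T$. If all $d$ noise values lie in $T$, then \eqref{eq:U1} for $r=2$, or \eqref{eq:Uj} for $r\ge3$, gives
\[
U_{r-1}(M^{(d)})\ge w_r(T)\ell_{r-1}-O(\ell_r)=\big(1-O(e^{-c\ell_r})\big)w_r(T)\ell_{r-1}.
\]
If $d\le\ell_r/(2\rho)$, a single $T$ already contributes $\Omega(\alpha^d\ell_{r-1})=\Omega(e^{\ell_r/2})$ to the expectation. This exceeds $2\phi_r$ when $K_0$ is large.

Otherwise, the noise set equals $T$ with probability at least $\alpha^d(1-s(1-p)^d)=\alpha^d(1-O(e^{-c\ell_r}))$. These events are disjoint for different $T$, so
\[
d+\E\,U_{r-1}(M^{(d)})\ge\big(1-O(e^{-c\ell_r})\big)\big(d+\kappa_r\alpha^d\ell_{r-1}\big)\ge\big(1-O(e^{-c\ell_r})\big)\,2\phi_r .
\]
Since $\phi_r=O(\ell_r)$, the lemma follows.
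\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(ii)]
Combine Lemmas~\ref{lem:sum} and~\ref{lem:single}. Both error terms, $2n/L$ and $O(ne^{-c\ell_r})$, are $O(n/\sqrt{\ell_r})$.
\end{proof}

\spara{One round.} It remains to show that no query graph improves on the algorithm of Section~\ref{sec:method}.

\begin{proof}[Proof of the converse part of Theorem~\ref{thm:one}]
Fix a query graph with at most $m$ edges and degrees $d_v$. Reveal the label of one item $v_0$, which can only help. An optimal rule outputs a most likely labeling that agrees with the revealed label, and it may break ties in any way. Give each pair of an item and a label an independent uniform priority in $[0,1]$, and break ties by largest total priority.

For $v\ne v_0$, let $B_v$ be the event that changing only the label of $v$ in $g$ gives a labeling that this rule prefers to $g$. Success implies that no $B_v$ occurs. Condition on $g$. The event $B_v$ depends only on the noise at $v$ and the priorities of $v$, and $\Prob{B_v}=\err(d_v)$.

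By Lemma~\ref{lem:err} and the bounds $\frac12p^t\le\err(t)\le s^2\beta^t$, there are constants $\gamma,c>0$ such that $\err(t)\ge n^{-1/4}$ for $t<\gamma L$, and $\err(t)\le n^{-c}$ for $t\ge\gamma L$. Suppose that more than $\sqrt n$ items have degree below $\gamma L$. Then the expected number of events $B_v$ tends to infinity. By Lemma~\ref{lem:read} and Chebyshev's inequality, one of them occurs \whp, and we are done.

Otherwise, the items $v\ne v_0$ of degree at least $\gamma L$ number at least $n-\sqrt n-1$. Their average degree is at most $x+o(1)$. As $f$ is convex and decreasing, the sum of $f(d_v)$ over these items is at least $(1-o(1))nf(x)$. Discarding those of degree above $L^2$ changes the sum by $o(1)$. Let $I$ be the remaining set. By Lemma~\ref{lem:err},
\[
\mu:=\sum_{v\in I}\Prob{B_v}\ge nf(x)-o(1).
\]
Each $B_v$ is independent of the family of events at its non-neighbors. For adjacent $u$ and $v$, the events are independent given the noise $\eta$ on the edge $uv$, and $\Prob{B_u\mid\eta}\le\Prob{B_u}/p$. Hence $\Prob{B_u\cap B_v}\le\Prob{B_u}\Prob{B_v}/p$. Theorem~\ref{thm:agg} therefore applies on $I$ with $b=O(\mu L^2n^{-c})$. The success probability is at most $e^{-\mu}+o(1)\le\exp(-nf(x))+o(1)$.
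\end{proof}

\section{Conclusion}
\label{sec:concl}

For joint alignment with $\pm1$ errors and $k\ge4$, we determined the optimal number of queries to within $o(n)$ for every fixed number of rounds. For $r\geq2$ the same precision holds whenever $\ell_r\to\infty$, and for every symmetric noise law with rigid support. To this precision, a pairwise query is worth exactly two samples of a single label. When $\ell_r$ stays bounded, our bounds give $O(n)$ queries but do not identify the constant. We also leave open the corresponding $o(n)$ estimates for asymmetric noise and for supports that are not rigid.

\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem{ABBS} E. Abbe, A. S. Bandeira, A. Bracher and A. Singer. Decoding binary node labels from censored edge measurements: Phase transition and efficient recovery. \emph{IEEE Trans. Network Science and Engineering}, 2014. arXiv:1404.4749.

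\bibitem{AAAK} A. Agarwal, S. Agarwal, S. Assadi and S. Khanna. Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. In \emph{COLT}, 2017.

\bibitem{AGG} R. Arratia, L. Goldstein and L. Gordon. Two moments suffice for Poisson approximations: The Chen--Stein method. \emph{Annals of Probability}, 17:9--25, 1989.

\bibitem{Bar} J. Bartroff. Asymptotically optimal multistage tests of simple hypotheses. \emph{Annals of Statistics}, 35, 2007. arXiv:0712.0721.

\bibitem{BMOT} S. Basu, M. Mukherjee, L. Oettershagen and S. Thejaswi. Query-limited community recovery in stochastic block models. arXiv:2606.02055, 2026.

\bibitem{CC} Y. Chen and E. J. Cand\`es. The projected power method: An efficient algorithm for joint alignment from pairwise differences. \emph{Comm. Pure Appl. Math.}, 71, 2018. arXiv:1609.05820.

\bibitem{CSG} Y. Chen, C. Suh and A. J. Goldsmith. Information recovery from pairwise measurements. \emph{IEEE Trans. Information Theory}, 62, 2016. arXiv:1504.01369.

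\bibitem{Gal} R. G. Gallager. Low-density parity-check codes. \emph{IRE Trans. Information Theory}, 8:21--28, 1962.

\bibitem{GLSS} D. Gavinsky, S. Lovett, M. Saks and S. Srinivasan. A tail bound for read-$k$ families of functions. \emph{Random Structures \& Algorithms}, 47, 2015.

\bibitem{GS} N. Goyal and M. Saks. Rounds vs.\ queries tradeoff in noisy computation. \emph{Theory of Computing}, 6:113--134, 2010.

\bibitem{HWX} B. Hajek, Y. Wu and J. Xu. Achieving exact cluster recovery threshold via semidefinite programming: Extensions. \emph{IEEE Trans. Information Theory}, 62, 2016. arXiv:1502.07738.

\bibitem{Hoe} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{LMT} K. G. Larsen, M. Mitzenmacher and C. E. Tsourakakis. Optimal learning of joint alignments with a faulty oracle. arXiv:1909.09912, 2019.

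\bibitem{MB} M. Madiman and A. Barron. Generalized entropy power inequalities and monotonicity properties of information. \emph{IEEE Trans. Information Theory}, 53, 2007.

\bibitem{MT} M. Mitzenmacher and C. E. Tsourakakis. Joint alignment from pairwise differences with a noisy oracle. In \emph{WAW}, 2018. arXiv:2003.06076.

\bibitem{YP} S.-Y. Yun and A. Prouti\`ere. Community detection via random and adaptive sampling. In \emph{COLT}, 2014.

\end{thebibliography}

\end{document}
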